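\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}

\title[Products and Averages of Douglas--Rachford Operators]{Products and Averages of Douglas--Rachford Operators for Inconsistent Feasibility Problems}
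\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which finite products and which convex combinations of Douglas--Rachford operators have a fixed point for every choice of nonempty bounded closed convex sets in an infinite dimensional Hilbert space. The products are the closed chains of Borwein and Tam and the powers of one exceptional product on three sets. The convex combinations are the symmetric ones supported on a star. For all others, including the averaged Douglas--Rachford scheme on three or more sets, there are compact convex sets for which every orbit is unbounded, and the worst case growth over $n$ iterations, for sets in the unit ball, has exact order $\sqrt n$ or $n$. We also show that, for at least three sets in dimension at least two, existence of fixed points of the cyclic Douglas--Rachford operator has no variational characterization.
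\end{abstract}

\maketitle

\section{Preliminaries and Notation}
In this paper $\H$ is a real Hilbert space and $C_1,\dots,C_N$ are nonempty closed convex subsets of $\H$, which need not have a common point. We write $P_i$ for the projection onto $C_i$, and $R_i:=2P_i-I$ for the reflection. For $i\neq j$, the \emph{Douglas--Rachford operator} is
 $$T_{i,j}:=\frac{I+R_jR_i}{2}=I-P_i+P_jR_i.$$

When $C_i$ and $C_j$ are disjoint, $T_{i,j}$ has no fixed point \cite[Th.~3.13]{BCL04}. Borwein and Tam \cite{BT15} showed that the \emph{cyclic Douglas--Rachford operator}
 \begin{equation}\label{eq:cyclic}
  T_{[C_1,\dots,C_N]}:=T_{N,1}T_{N-1,N}\cdots T_{2,3}T_{1,2}
 \end{equation}
nevertheless has one whenever the method of cyclic projections has a limit cycle, and hence whenever the sets are bounded. We ask how far this extends to other ways of combining the operators $T_{i,j}$.

The answer, Theorem~\ref{th:main}, is that it hardly extends at all. For instance, if $N\geq4$ then every reordering of the factors in \eqref{eq:cyclic}, other than a cyclic shift, has only unbounded orbits for suitable compact convex sets in $\ell^2$. So does the average of the factors if $N\geq3$. Among all finite products there is, up to relabelling and powers, a single exception to the pattern of \eqref{eq:cyclic}, namely $T_{1,2}T_{2,3}T_{3,1}$. In Section~\ref{sec:three} we prove a dichotomy theorem for this operator, and answer the first open question of \cite{BT15}.

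\subsection{Douglas--Rachford Schemes}
A scheme is a rule for building an operator $T$, fixed before the sets are chosen.

\begin{definition}
 A \emph{sequential scheme} is a list of pairs $(i_1,j_1),\dots,(i_m,j_m)$ with $i_k\neq j_k$. Repetitions are allowed, and $k$ is read modulo $m$. Its operator is
  $$T:=T_{i_m,j_m}\cdots T_{i_2,j_2}T_{i_1,j_1},$$
 and $w_{ij}$ denotes the number of times $(i,j)$ occurs in the list.

 A \emph{parallel scheme} is a family of weights $w_{ij}\geq0$, with $w_{ii}=0$ and $\sum_{i,j}w_{ij}=1$. Its operator is $T:=\sum_{i\neq j}w_{ij}T_{i,j}$.

 A scheme of either kind is \emph{balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. It is \emph{primitive} if it is parallel, or if its list is not a repetition of a shorter list.
\end{definition}

Three kinds of balanced scheme play a special role.

\begin{definition}\leavevmode
 \begin{enumerate}[(a)]
  \item A \emph{chain} is a sequential scheme with $j_k=i_{k+1}$ for all $k$ modulo $m$.
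  \item A \emph{reversed triangle} is a sequential scheme whose list, after relabelling the sets, consists of one or more copies of $(3,1),(2,3),(1,2)$. Its operator is a power of $T_{1,2}T_{2,3}T_{3,1}$.
  \item A \emph{star} is a balanced parallel scheme for which some index belongs to every pair $(i,j)$ with $w_{ij}>0$. After relabelling, its operator is $\sum_{j\geq2}w_{1j}(T_{1,j}+T_{j,1})$.
 \end{enumerate}
\end{definition}

\subsection{General Theory}
A vector $\nu$ is \emph{normal} to $C_i$ at $p\in C_i$ if $\langle\nu,c-p\rangle\leq0$ for all $c\in C_i$ or, equivalently, if $P_i(p+\nu)=p$. We need two groups of standard results.

\begin{fact}[Nonexpansive mappings]\label{fact:ne}
 Let $T$ be the operator of a scheme, and let $x\in\H$.
 \begin{enumerate}[(a)]
  \item $T$ is averaged, and in particular nonexpansive.
  \item $\lim_n\|T^{n+1}x-T^nx\|=\lim_n\|T^nx\|/n$.
  \item If $\Fix T\neq\emptyset$ then $T^nx$ converges weakly to a fixed point. Otherwise $\|T^nx\|\to+\infty$.
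  \item Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point.
 \end{enumerate}
\end{fact}
\begin{proof}
 Part (b) and the second half of (c) are in \cite[Sec.~2]{BBR78}. The rest can be found in \cite[Chs.~4--5]{BC11}.
\end{proof}

Let $U$ be a finite set. We denote the inner product of $\R^U$ by a dot. Given numbers $\omega_{uv}\geq0$ for distinct $u,v\in U$, define $L:\R^U\to\R^U$ by
 \begin{equation}\label{eq:L}
  (Lf)_u:=\sum_{v\neq u}\omega_{uv}(f_v-f_u).
 \end{equation}
Draw an \emph{arc} from $u$ to $v$ when $\omega_{uv}>0$. A \emph{closed class} is a strongly connected component, possibly a single point, which no arc leaves.

\begin{fact}[Finite Markov chains]\label{fact:markov}
 Let $\Gamma_1,\dots,\Gamma_M$ be the closed classes.
 \begin{enumerate}[(a)]
  \item $\ker L$ has a basis of nonnegative vectors $f^1,\dots,f^M$ with sum $\one$, such that $f^\gamma=1$ on $\Gamma_\gamma$, and $f^\gamma_u=0$ if no path leads from $u$ to $\Gamma_\gamma$.
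  \item $\ker L^\top$ has a basis $\pi^1,\dots,\pi^M$ such that $\pi^\gamma$ is positive on $\Gamma_\gamma$ and zero elsewhere.
 \end{enumerate}
\end{fact}
\begin{proof}
 These are the absorption probabilities and the extreme invariant distributions of the stochastic matrix $I+tL$, for small $t>0$. See \cite[Ch.~1]{N97}.
\end{proof}

\subsection{The Cyclic Douglas--Rachford Method and its Variants}
A \emph{cycle} is a tuple $(c_1,\dots,c_N)$ with $c_i=P_ic_{i-1}$ for all $i$ modulo $N$. If one of the sets is bounded then cycles exist, whatever the order of the sets \cite{GPR67}.

\begin{theorem}[Borwein--Tam]\label{th:BT}
 The operator $T_{[C_1,\dots,C_N]}$ has a fixed point if and only if there is a cycle.
\end{theorem}
\begin{proof}
 Combine \cite[Th.~1.4 and Lems.~2.3--2.4]{BT15}.
\end{proof}

Several other schemes have been analysed for sets with a common point. They include the \emph{averaged Douglas--Rachford scheme} $\frac1N(T_{1,2}+T_{2,3}+\dots+T_{N,1})$ of \cite{BT14}, the cyclically anchored method of \cite{BNP15}, and the string-averaging and block-iterative structures of \cite{CM16}.

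For sets without a common point, the closest general result we know is due to Bauschke and Moursi \cite[Ths.~4.1 and 5.1]{BM20}. They compute the closure of the range of $I-T$ for products and convex combinations of averaged mappings, and show that it does not depend on the order of the factors. This determines $\inf_x\|x-Tx\|$, but not whether the infimum is attained. De Pierro \cite{DP01} observed that attainment can depend on the order (see \cite[Rem.~4.9]{BM20}), although for projections this requires unbounded sets. A relaxed form of \eqref{eq:cyclic} is studied for inconsistent problems in \cite{DJL25}, and graph splitting methods are studied in \cite{CLT26}.

We borrow one idea from performance estimation \cite{DT14,THG17}: treat the projections as unknown vectors subject to quadratic inequalities, recover sets as convex hulls, and pass to the dual problem. The main work below is to decide the solvability of this dual problem for all schemes at once.

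\section{A Trichotomy Theorem}\label{sec:main}
Fix a scheme. Evaluating $Tx$ requires finitely many projections, which we index by a set $U$ of \emph{nodes}. A node $u$ has a \emph{label} $\iota(u)$, which is the index of the set projected onto, an \emph{output} $f_u\in C_{\iota(u)}$, and a \emph{normal} $\nu_u$, which is the argument of the projection minus its output. We also give it a \emph{weight} $b_u\neq0$.

A sequential scheme has two nodes for each $k$. Their outputs are $p_k:=P_{i_k}x_k$ and $q_k:=P_{j_k}R_{i_k}x_k$, their weights are $1$ and $-1$, and their normals are $r_k$ and $s_k$, where
 \begin{equation}\label{eq:seq}
  x_1=x,\quad x_{k+1}=x_k+q_k-p_k,\quad r_k=x_k-p_k,\quad s_k=p_k-x_{k+1}.
 \end{equation}

A parallel scheme has a node for each $i$ with $\sum_jw_{ij}>0$, having output $p_i:=P_ix$, weight $\sum_jw_{ij}$ and normal $x-p_i$. It also has a node for each $(i,j)$ with $w_{ij}>0$, having output $q_{ij}:=P_jR_ix$, weight $-w_{ij}$ and normal $2p_i-x-q_{ij}$.

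Let $\eps_u\in\{1,-1\}$ be the sign of $b_u$. In both cases
 \begin{equation}\label{eq:form}
  Tx=x-\sum_{u\in U}b_uf_u,\qquad \nu_u=\eps_ux+(Bf)_u,
 \end{equation}
where $B$ is a real $U\times U$ matrix depending only on the scheme.

We use these formulae to define $\nu_u$, and the vectors in \eqref{eq:seq}, for an arbitrary $x$ and an arbitrary family $f=(f_u)$ in any Hilbert space. The vector $f_u+\nu_u$ depends only on $x$ and on the nodes evaluated before $u$. By induction, $f$ is therefore the family of outputs at $x$ if and only if, for every $u$,
 \begin{equation}\label{eq:recog}
  f_u\in C_{\iota(u)}\quad\text{and}\quad\langle\nu_u,c-f_u\rangle\leq0\text{ for all }c\in C_{\iota(u)}.
 \end{equation}

The theorem rests on eight lemmas. The first limits the growth of orbits.

\begin{lemma}\label{lem:upper}
 For each balanced scheme there is $K>0$ such that $\|T^n0\|\leq K\sqrt n$ for all $n$, whenever the sets lie in the closed unit ball. For arbitrary compact sets, $\|T^nx\|=o(\sqrt n)$ for every $x$.
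\end{lemma}
\begin{proof}
 By scaling, we may assume in both parts that the sets lie in the unit ball. Let $Z$ be the set of $g\in\prod_uC_{\iota(u)}$ with $\sum_ub_ug_u=0$. By balance, $Z$ contains every family in which $g_u$ depends only on $\iota(u)$, so it is nonempty. If $f$ is the family of outputs at $x$ and $g\in Z$, then $Tx-x=\sum_ub_u(g_u-f_u)$. Using $b_ux=|b_u|(\nu_u-(Bf)_u)$ and \eqref{eq:recog},
 \begin{align*}
  \|Tx\|^2-\|x\|^2&=\sum_u\langle 2b_ux+b_u(Tx-x),g_u-f_u\rangle\\
  &\leq\sum_u\langle b_u(Tx-x)-2|b_u|(Bf)_u,g_u-f_u\rangle
  \leq\frac{K^2}{2}\max_u\|g_u-f_u\|,
 \end{align*}
 where $K$ depends only on the scheme. The right-hand side is at most $K^2$, which proves the first claim.

 Fact~\ref{fact:ne}(b) now gives $T^{n+1}x-T^nx\to0$. Every cluster point of the families of outputs at $T^nx$ thus lies in $Z$. For compact sets, the distance from these families to $Z$ therefore tends to zero, and summing the inequality gives $\|T^nx\|^2=o(n)$.
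\end{proof}

Call an ordered pair $(u,v)$ of distinct nodes \emph{linked} if $\iota(u)=\iota(v)$.

\begin{definition}
 A \emph{witness} consists of a family $f\in(\R^d)^U$, for some $d$, and a vector $\ell\in\R^U$, such that $\sum_ub_uf_u=0$, $b\cdot\ell<0$, and
 \begin{equation}\label{eq:witness}
  \langle(Bf)_u,f_v-f_u\rangle+\eps_u(\ell_v-\ell_u)<0\quad\text{for all linked }(u,v).
 \end{equation}
 A \emph{certificate} consists of numbers $\theta\geq0$ and $\omega_{uv}\geq0$, not all zero, with $\omega_{uv}=0$ unless $(u,v)$ is linked, such that the operator \eqref{eq:L} satisfies
 \begin{equation}\label{eq:cert}
  L^\top\eps=-\theta b,\qquad Q(f):=Bf\cdot Lf\geq0\ \text{ for all }f\in\R^U\text{ with }b\cdot f=0.
 \end{equation}
\end{definition}

\begin{lemma}\label{lem:alt}
 Every scheme has a witness or a certificate.
\end{lemma}
\begin{proof}
 To each $d$ and each pair $(f,\ell)$ with $\sum_ub_uf_u=0$, associate the vector whose entries are the left-hand sides of \eqref{eq:witness}, followed by $b\cdot\ell$. These vectors form a convex cone. Indeed, passing to $(tf,t^2\ell)$ multiplies the vector by $t^2$, and two vectors are added by taking the orthogonal direct sum of the families $f$ and the sum of the vectors $\ell$.

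 If there is no witness, this cone misses the open negative orthant. Separation in finite dimensions gives a nonzero $(\omega,\theta)\geq0$ such that, taking $d=1$,
  $$Bf\cdot Lf+\eps\cdot L\ell+\theta\,b\cdot\ell\geq0$$
 for all $f,\ell\in\R^U$ with $b\cdot f=0$. Setting $f=0$, and then $\ell=0$, gives \eqref{eq:cert}.
\end{proof}

A witness yields nearly flat sets which push a distant point further away.

\begin{lemma}\label{lem:lift}
 Suppose a balanced scheme has a witness in $\R^d$. There is $c>0$ such that, for every sufficiently large integer $t$, there are polytopes $C_1,\dots,C_N$ in the unit ball of $\R^{d+1}$ with
 \begin{equation}\label{eq:lower}
  \|T^n0\|\geq\frac{cn}{\sqrt t}\quad\text{for all }n\leq t.
 \end{equation}
\end{lemma}
\begin{proof}
 After scaling as above, we may assume $\|f_u\|\leq1/2$ for all $u$. Put $\kappa:=-b\cdot\ell>0$ and $h:=2K\sqrt t$, with $K$ from Lemma~\ref{lem:upper}. In $\R^d\times\R$ define
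  $$X:=(0,h),\qquad F_u:=(f_u,\ell_u/h),\qquad C_i:=\operatorname{conv}\{F_u:\iota(u)=i\}.$$
 If the index $i$ is not used by the scheme, let $C_i:=\{0\}$. For large $t$ these sets lie in the unit ball. For a linked pair $(u,v)$,
 \begin{multline*}
  \langle\eps_uX+(BF)_u,F_v-F_u\rangle\\
  =\langle(Bf)_u,f_v-f_u\rangle+\eps_u(\ell_v-\ell_u)+h^{-2}(B\ell)_u(\ell_v-\ell_u),
 \end{multline*}
 which is negative for large $t$. By \eqref{eq:recog}, $F$ is the family of outputs at $X$, and so
 \begin{equation}\label{eq:push}
  TX=(1+\kappa h^{-2})X.
 \end{equation}
 Since $T$ is nonexpansive, every $y$ satisfies
 \begin{equation}\label{eq:repel}
 \begin{split}
  \|y-X\|^2\geq\|Ty-TX\|^2&\geq\|Ty-X\|^2-2\kappa h^{-2}\langle Ty-X,X\rangle\\
  &\geq\|Ty-X\|^2+2\kappa\left(1-\|Ty\|/h\right).
 \end{split}
 \end{equation}
 For $n\leq t$, Lemma~\ref{lem:upper} gives $\|T^n0\|\leq h/2$. Summing \eqref{eq:repel} along the orbit of $0$,
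  $$h^2-\kappa n\geq\|T^n0-X\|^2\geq h^2-2h\|T^n0\|.$$
 This is \eqref{eq:lower} with $c:=\kappa/(4K)$.
\end{proof}

The next four lemmas show that very few primitive schemes have a certificate. We repeatedly use the fact that the derivative of a nonnegative quadratic form vanishes at each of its zeros.

\begin{lemma}\label{lem:theta}
 Every certificate of a primitive scheme has $\theta>0$.
\end{lemma}
\begin{proof}
 Suppose $\theta=0$. Then there is at least one arc, and $\eps\in\ker L^\top$. As the entries of $\eps$ are $\pm1$, Fact~\ref{fact:markov}(b) shows that the closed classes cover $U$, and that both $\eps$ and $\pi^\gamma$ are constant on $\Gamma_\gamma$. Consequently no arc joins nodes of opposite sign, and $\ker L=\ker L^\top$ is the space of vectors which are constant on each class.

 \emph{Parallel schemes.} The nodes of positive weight have distinct labels, so no arc meets them. Hence $Lf$ depends only on the $q_{ij}$, and
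  $$Q(f)=\sum_{(i,j)}(2p_i-q_{ij})(Lf)_{ij},\qquad\sum_{(i,j)}(Lf)_{ij}=-\eps\cdot Lf=0.$$
 Adding a constant to all the $p_i$ leaves $Q$ unchanged, and can be used to arrange $b\cdot f=0$. Thus $Q\geq0$ on all of $\R^U$. Since $Q$ is affine in each $p_i$, we get $\sum_j(Lf)_{ij}=0$ for all $i$ and $f$. However, if an arc leads from $(i,j)$ to $(k,j)$, this sum is positive when $f$ is the indicator of the node $(k,j)$. This is a contradiction.

 \emph{Sequential schemes.} Here $L$ splits into operators $L_+$ and $L_-$ on $\R^m$, acting on $(p_k)$ and $(q_k)$ respectively. Put $E_\pm:=\ker L_\pm=\ker L_\pm^\top$, and let $S$ be the cyclic shift $(S\xi)_k:=\xi_{k+1}$. For any $\xi,\rho\in\R^m$, the choice $p:=\xi-\rho$, $q:=S\xi-\rho$ satisfies $b\cdot f=0$. With $x:=\xi_1$, \eqref{eq:seq} gives $r=\rho$ and $s=\xi-S\xi-\rho$. As $\eps\cdot Lf=0$, we have $Q(f)=\nu\cdot Lf$. Therefore
 \begin{equation}\label{eq:xirho}
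  \rho\cdot L_+(\xi-\rho)+(\xi-S\xi-\rho)\cdot L_-(S\xi-\rho)\geq0\quad\text{for all }\xi,\rho\in\R^m.
 \end{equation}

 If $S\xi\in E_-$, this form vanishes at $(\xi,0)$. Its derivative there in an arbitrary direction $(\xi',\rho')$ is
  $$\rho'\cdot L_+\xi+L_-^\top\xi\cdot(S\xi'-\rho')=0.$$
 Hence $L_-^\top\xi=0$ and $L_+\xi=0$. This shows $S^{-1}E_-\subseteq E_-\cap E_+$, so $E_-$ is shift invariant and is contained in $E_+$.

 Conversely, let $\rho\in E_+$ and take $\xi=0$ in \eqref{eq:xirho}. Since $L_-^\top\one=0$, we obtain
  $$0\leq\rho\cdot L_-\rho=-\frac12\sum_{k\neq l}(L_-)_{kl}(\rho_k-\rho_l)^2,$$
 so $\rho\in E_-$. Thus $E_+=E_-=:E$.

 Because an arc exists, there are $k\neq l$ such that all vectors in $E$ have equal $k$th and $l$th entries. By shift invariance, all vectors in $E$ are fixed by $S^{l-k}$. Labels are constant on classes, so $(i_1,\dots,i_m)$ and $(j_1,\dots,j_m)$ belong to $E$. The list therefore has period $\gcd(l-k,m)<m$, contradicting primitivity.
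\end{proof}

We next turn a certificate into a configuration in a simplex. We write $z(\gamma)$ for the coordinates of $z\in\R^M$, and call the standard basis vectors $e_1,\dots,e_M$ \emph{vertices}.

\begin{lemma}\label{lem:model}
 Suppose a scheme has a certificate with $\theta>0$. Then, for some $M$, there are vectors $x,a_1,\dots,a_M\in\R^M$ and probability vectors $f_u\in\R^M$ with the following properties, where $\nu_u:=\eps_ux+(Bf)_u$.
 \begin{enumerate}[(a)]
  \item $\sum_ub_uf_u=0$.
  \item If $\iota(u)\neq\iota(v)$ then $f_u$ and $f_v$ have disjoint supports.
  \item If $\nu_u\neq0$ then $f_u$ is a vertex $e_\gamma$, and $\nu_u$ is a positive multiple of $a_\gamma$.
  \item Every vertex occurs among the $f_u$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 With the notation of Fact~\ref{fact:markov}, put $f_u:=(f^1_u,\dots,f^M_u)$. This is a probability vector, equal to $e_\gamma$ for $u\in\Gamma_\gamma$, which gives (d). Paths preserve labels, which gives (b). Since $\theta\,b\cdot f^\gamma=-\eps\cdot Lf^\gamma=0$, we have (a).

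 The form $Q$ is nonnegative on $b^\perp$ and vanishes at $f^\gamma\in b^\perp$. Its derivative there gives $Bf^\gamma\cdot Lg=0$ for every $g\in b^\perp$. So $L^\top Bf^\gamma$ is a multiple of $b$, and hence of $L^\top\eps$. Choose $x(\gamma)$ so that $x(\gamma)\eps+Bf^\gamma\in\ker L^\top$. Each coordinate of $\nu_u$, as a function of $u$, then belongs to $\ker L^\top$. By Fact~\ref{fact:markov}(b), $\nu_u=\sum_\gamma\pi^\gamma_ua_\gamma$ for suitable $a_\gamma\in\R^M$. This gives (c).
\end{proof}

\begin{lemma}\label{lem:seq}
 A sequential scheme having a certificate with $\theta>0$ is a chain or a reversed triangle.
\end{lemma}
\begin{proof}
 Take the configuration of Lemma~\ref{lem:model}, to whose properties (a)--(d) we refer, and use the notation \eqref{eq:seq}. By (a), $x_{m+1}=x_1$, so all sequences extend periodically. By (b), $r_k+s_k=p_k-q_k\neq0$.

 \emph{Step 1: all $p_k$ and $q_k$ are vertices.} If no normal vanishes, this follows from (c). Suppose that some normal vanishes. By (c), each step $k$ is of one of three types:
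 \begin{itemize}
  \item $r_k=0\neq s_k$, and then $x_{k+1}=q_k$ is a vertex;
  \item $s_k=0\neq r_k$, and then $x_{k+1}=p_k$ is a vertex;
  \item $r_k,s_k\neq0$, and then $x_{k+1}-x_k$ is a difference of vertices.
 \end{itemize}
 Starting from a step of the first or second type, we find $x_k\in\Z^M$ for all $k$. Thus $q_k-p_k\in\Z^M$. One of $p_k,q_k$ is a vertex, so the other is an integer probability vector, and is a vertex too.

 We may now write $p_k=e_{\alpha_k}$ and $q_k=e_{\beta_k}$, with $\alpha_k\neq\beta_k$. Step $k$ lowers coordinate $\alpha_k$ of $x_k$ by one, and raises coordinate $\beta_k$ by one.

 \emph{Step 2: each coordinate takes exactly two values.} Fix $\gamma$. By (d), the periodic sequence $(x_k(\gamma))_k$ is not constant. Let $\tau$ be any number such that the sequence moves between $-\tau$ and $1-\tau$ at some step. By periodicity it does so in both directions. Let $k$ be any such upward step and $l$ any such downward step, so that $\beta_k=\alpha_l=\gamma$. Then
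  $$s_k(\gamma)=\tau-1,\qquad r_l(\gamma)=-\tau.$$
 By (c), these numbers are nonnegative multiples of $a_\gamma(\gamma)$. Their sum is $-1$, so $a_\gamma(\gamma)<0$, and we may rescale $a_\gamma$ to make $a_\gamma(\gamma)=-1$. Hence
 \begin{equation}\label{eq:rays}
  0\leq\tau\leq1,\qquad s_k=(1-\tau)a_\gamma,\qquad r_l=\tau a_\gamma.
 \end{equation}
 In particular, every coordinate is nonpositive just after it has been lowered. So $s_k(\alpha_k)=1-x_{k+1}(\alpha_k)\geq1$ for every $k$, and \eqref{eq:rays} forces $\tau<1$. Any two admissible values of $\tau$ differ by an integer, so there is only one. Call it $\zeta(\gamma)$. We have found $\zeta\in[0,1[^M$ such that
  $$y_k:=x_k+\zeta\in\{0,1\}^M\quad\text{for all }k,$$
 and \eqref{eq:rays} holds with $\tau=\zeta(\gamma)$ whenever $\beta_k=\alpha_l=\gamma$.

 \emph{Step 3: the case where some $\zeta(\gamma)$ is zero.} Take $l$ with $\alpha_l=\gamma$. Then $r_l=0$, so $x_l=e_\gamma$, and $\zeta=y_l-x_l$ is an integer vector. Thus $\zeta=0$, and all the $r_k$ vanish. It follows that $q_k=x_{k+1}=p_{k+1}$ for every $k$. By (b), $j_k=i_{k+1}$, and the scheme is a chain.

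 \emph{Step 4: the case where all $\zeta(\gamma)$ are positive.} Given $k$, write $\alpha:=\alpha_k$ and $\beta:=\beta_k$, and take any $l$ with $\alpha_l=\beta$. By \eqref{eq:rays},
 \begin{equation}\label{eq:prop}
  \zeta(\beta)s_k=(1-\zeta(\beta))r_l.
 \end{equation}
 Coordinate $\alpha$ of this identity reads
  $$\zeta(\beta)(1+\zeta(\alpha))=(1-\zeta(\beta))(y_l(\alpha)-\zeta(\alpha)).$$
 The left-hand side is positive, so $y_l(\alpha)=1$, and the identity becomes
  $$\zeta(\beta)-\tfrac13=-\tfrac12\left(\zeta(\alpha)-\tfrac13\right).$$
 Every coordinate occurs as some $\beta_k$. Hence $\max_\gamma|\zeta(\gamma)-\frac13|$ is at most half of itself, and $\zeta=\frac13\one$. Now \eqref{eq:prop} says $s_k=2r_l$, that is,
  $$2y_l+y_{k+1}=\one+e_\alpha+2e_\beta.$$
 Since $y_l$ and $y_{k+1}$ have entries in $\{0,1\}$, this determines both:
 \begin{equation}\label{eq:binary}
  y_l=e_{\alpha_k}+e_{\beta_k}\quad\text{and}\quad y_{k+1}=\one-e_{\alpha_k}\qquad\text{whenever }\alpha_l=\beta_k.
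 \end{equation}
 The sum of the entries of $y_k$ does not depend on $k$, so $2=M-1$ and $M=3$. Step $k+1$ must raise the only zero entry of $y_{k+1}$, so $\beta_{k+1}=\alpha_k$. We may therefore use \eqref{eq:binary} with $(k+1,k)$ in place of $(k,l)$, to get
  $$e_{\alpha_{k+1}}+e_{\alpha_k}=y_k=\one-e_{\alpha_{k-1}}.$$
 Any three consecutive $\alpha_k$ are thus distinct, so $\alpha_{k+3}=\alpha_k$ and $3$ divides $m$. By (b), $i_{k+3}=i_k$ and $j_{k+1}=i_k$. The list consists of copies of $(i_1,i_3),(i_2,i_1),(i_3,i_2)$, and so is a reversed triangle.
\end{proof}

\begin{lemma}\label{lem:par}
 A balanced parallel scheme having a certificate with $\theta>0$ is a star.
\end{lemma}
\begin{proof}
 Take the configuration of Lemma~\ref{lem:model}, and let $J$ be the set of indices used by the scheme. By balance, each $i\in J$ has $w_{ij}>0$ for some $j$. Properties (a) and (b) give
  $$\Big(\sum_iw_{ji}\Big)p_j=\sum_iw_{ij}q_{ij}\quad\text{for each }j\in J.$$
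 Suppose $w_{ij}>0$ and $x\neq p_j$. By (c), $p_j$ is a vertex, so this identity forces $q_{ij}=p_j$. By (c) again, $2p_i-x-p_j=\mu(x-p_j)$ for some $\mu\geq0$. Thus $x=p_j+\frac{2}{1+\mu}(p_i-p_j)$, and (b) yields
 \begin{equation}\label{eq:supp}
  \supp p_i\subseteq\supp x\subseteq\supp p_i\cup\supp p_j.
 \end{equation}
 If $x=p_k$ for some $k\in J$, then \eqref{eq:supp} shows that $w_{ij}>0$ and $j\neq k$ imply $i=k$. Otherwise \eqref{eq:supp} holds whenever $w_{ij}>0$. Then $\supp x$ contains the disjoint supports of all the $p_i$, and is covered by two of them, so $|J|=2$. In both cases the scheme is a star.
\end{proof}

It remains to see that the surviving schemes have fixed points. Call $(c_1,c_2,c_3)$ a \emph{twisted cycle} if
 \begin{equation}\label{eq:twisted}
  c_i=P_i(2c_{i-1}-c_{i+1})\quad\text{for all }i\text{ modulo }3.
 \end{equation}

\begin{lemma}\label{lem:good}\leavevmode
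 \begin{enumerate}[(a)]
  \item If $(c_1,c_2,c_3)$ is a twisted cycle, then $\frac13(2c_3+2c_2-c_1)$ is a fixed point of $T_{1,2}T_{2,3}T_{3,1}$.
  \item If the sets lie in the closed unit ball, then the operator of a chain, a reversed triangle or a star has a fixed point of norm at most $5/3$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 For $c\in C_1\times C_2\times C_3$ put
  $$a_i:=\tfrac13(2c_{i-1}-c_{i+1}-c_i),\qquad x^i:=c_i+a_i=\tfrac13(2c_i+2c_{i-1}-c_{i+1}).$$
 Then $c$ is a twisted cycle if and only if each $a_i$ is normal to $C_i$ at $c_i$, that is, $P_ix^i=c_i$.

 (a) We have $R_ix^i=c_i-a_i=c_{i+1}+2a_{i+1}$, whose projection onto $C_{i+1}$ is $c_{i+1}$. So $T_{i,i+1}x^i=a_i+c_{i+1}=x^{i-1}$ for each $i$, and $x^3$ is a fixed point.

 (b) The linear mapping $c\mapsto(x^1,x^2,x^3)$ is given by an orthogonal matrix. Hence $c\mapsto(P_1x^1,P_2x^2,P_3x^3)$ is a nonexpansive self-mapping of $C_1\times C_2\times C_3$. By Fact~\ref{fact:ne}(d) there is a twisted cycle, and (a) settles the case of reversed triangles.

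 As observed in \cite{BT14}, $T_{i,j}$ agrees with $P_j$ on $C_i$. The operator of a chain therefore maps $C_{i_1}$ into itself. For a star and $x\in C_1$,
  $$Tx=\sum_{j\geq2}w_{1j}(x+P_1R_jx)\in C_1,$$
 because $2\sum_jw_{1j}=1$. In both cases Fact~\ref{fact:ne}(d) gives a fixed point in one of the sets.
\end{proof}

We can now prove the main result. Given a scheme, let
 $$G(n):=\sup\|T^n0\|,$$
where the supremum is over all nonempty closed convex subsets $C_1,\dots,C_N$ of the closed unit ball of $\H$.

\begin{theorem}[Douglas--Rachford scheme trichotomy]\label{th:main}
 Let $\H$ be infinite dimensional. Every sequential or parallel scheme falls under exactly one of the following cases, in which $c,K>0$ depend only on the scheme.
 \begin{enumerate}[(a)]
  \item It is a chain, a reversed triangle or a star. Then $\Fix T\neq\emptyset$ whenever the sets are bounded, and $G(n)\leq10/3$ for all $n$.
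  \item It is balanced, but is none of these. Then the following hold.
  \begin{enumerate}[(i)]
   \item $c\sqrt n\leq G(n)\leq K\sqrt n$ for all large $n$. The lower bound is achieved by polytopes in a space whose dimension depends only on the scheme.
   \item For any compact convex sets and any $x\in\H$, $\|T^nx\|=o(\sqrt n)$.
   \item For any positive sequence $\eta_n\to0$ there are compact convex sets such that $\Fix T=\emptyset$ and, for every $x\in\H$,
   \begin{align*}
    \|T^nx\|&\geq\sqrt n/\log n\quad\text{for all large }n,\\
    \|T^nx\|&\geq\eta_n\sqrt n\quad\text{for infinitely many }n.
   \end{align*}
  \end{enumerate}
  \item It is not balanced. Then $cn\leq G(n)\leq Kn$ for all $n$, and $\Fix T=\emptyset$ for suitable singletons.
 \end{enumerate}
\end{theorem}
\begin{proof}
 (a) Existence follows from Lemma~\ref{lem:good}(b) by scaling. The bound holds because $\|T^n0\|\leq2\|z\|$ for each $z\in\Fix T$.

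 (c) By \eqref{eq:form}, $\|Tx-x\|\leq\sum_u|b_u|$ for sets in the unit ball. Choose $i$ with $\sum_jw_{ij}\neq\sum_jw_{ji}$, let $C_i$ consist of a unit vector, and let the other sets be $\{0\}$. Then $T$ is a nonzero translation.

 (b) Part (ii) and the upper bound in (i) are Lemma~\ref{lem:upper}. If the scheme is primitive, Lemmas~\ref{lem:theta}, \ref{lem:seq} and \ref{lem:par} show that it has no certificate. By Lemma~\ref{lem:alt} it has a witness, so the conclusion of Lemma~\ref{lem:lift} holds. Otherwise $T=T_0^k$, where $T_0$ is the operator of a primitive scheme which also falls under (b). Applying \eqref{eq:lower} to $T_0$, with $kt$ in place of $t$, gives \eqref{eq:lower} for $T$. In either case, taking $t=n$ completes (i).

 For (iii), choose $l_0\geq1$ so that \eqref{eq:lower} is available for $t=4^l$ whenever $l\geq l_0$, and let $C_1^l,\dots,C_N^l\subseteq\R^{d+1}$ be the corresponding polytopes. Since $\eta_n\to0$, there is a square-summable sequence $(\lambda_l)$ with $\lambda_l\geq l^{-2/3}$ for all $l$, and $\lambda_l\geq\sqrt{\eta_{4^l}}$ for infinitely many $l$. Identify the $\ell^2$-sum of countably many copies of $\R^{d+1}$ with a closed subspace of $\H$, and set
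  $$C_i:=\prod_{l\geq l_0}\lambda_lC_i^l.$$
 These sets are convex, and they are compact because $\sum_l\lambda_l^2<\infty$. On this subspace the projections, and hence $T$, act componentwise. For $4^{l-1}<n\leq4^l$, looking only at component $l$ gives
  $$\|T^nx\|\geq\|T^n0\|-\|x\|\geq\tfrac12c\lambda_l\sqrt n-\|x\|.$$
 For large $n$ the right-hand side is at least $\frac14c\lambda_l\sqrt n$. As $l=O(\log n)$, the first estimate follows from $\lambda_l\geq l^{-2/3}$. The second follows by taking $n=4^l$ with $l$ large and $\lambda_l\geq\sqrt{\eta_n}$. The orbits are unbounded, so $\Fix T=\emptyset$.
\end{proof}

\begin{corollary}[Variants of the cyclic method]\label{cor:variants}
 Let $\H$ be infinite dimensional. For each of the following operators $T$ there are compact convex sets such that $\|T^nx\|\to+\infty$ for every $x$.
 \begin{enumerate}[(a)]
  \item For $N\geq4$, any reordering of \eqref{eq:cyclic} which is not a cyclic shift.
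  \item For $N\geq3$, the averaged Douglas--Rachford operator.
  \item For $N=2$, any finite product of copies of $T_{1,2}$ and $T_{2,1}$ which is not of the form $(T_{2,1}T_{1,2})^k$ or $(T_{1,2}T_{2,1})^k$.
 \end{enumerate}
\end{corollary}
\begin{proof}
 None of these schemes is a chain, a reversed triangle or a star.
\end{proof}

In (c) a best approximation pair exists, by compactness. The two set theorem \cite[Th.~3.1]{BT15} therefore holds only for strict alternation.

\begin{example}[Four sets in the plane]\label{ex:plane}
 The construction in Lemma~\ref{lem:lift} can be seen explicitly for $T:=T_{1,2}T_{2,3}T_{3,4}T_{4,1}$. For $h\geq1$ take the segments and points
 \begin{align*}
  C_1&:=[(2,0),(3,0)],& C_2&:=\{(0,0)\},\\
  C_3&:=[(-1,0),(-2,1/h)],& C_4&:=\{(2,0)\}.
 \end{align*}
 The four factors act as
  $$(0,h)\mapsto(1,h)\mapsto(4,h)\mapsto(2,h+1/h)\mapsto(0,h+1/h).$$
 This is \eqref{eq:push} with $\kappa=1$. By \eqref{eq:repel}, every fixed point has norm at least $h$, although the sets lie in the disc of radius $3$. \qede
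\end{example}

\begin{remark}[Finite dimensions]
 Infinite dimension is needed in Theorem~\ref{th:main}(b)(iii). Consider a balanced scheme and bounded sets in a Euclidean space. The vectors $\sum_ub_ug_u$, with $g_u\in C_{\iota(u)}$, form the symmetric convex set $\sum_i(\sum_jw_{ij})(C_i-C_i)$. It contains a ball of some radius $\rho>0$ about $0$ in its span $E$, and $E$ contains the orbit of $0$. Summing \eqref{eq:recog} with weights $|b_u|$ shows that $\langle x,Tx-x\rangle+\langle x,\sum_ub_ug_u\rangle$ is bounded above. Hence $\|Tx\|^2\leq\|x\|^2-2\rho\|x\|+K'$ on $E$, for a constant $K'$. The orbit of $0$ is thus bounded, and $\Fix T\neq\emptyset$. In case (b), what fails is any bound on the orbit in terms of the radius of the sets, once the dimension is large enough. \qede
\end{remark}

\section{The Three Set Case}\label{sec:three}
For three sets, each of the six orderings of the factors in \eqref{eq:cyclic} is a chain or a reversed triangle. The latter obey a dichotomy of their own, for sets which need not be bounded. In it, twisted cycles take the place of cycles.

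\begin{theorem}[Reversed triangle dichotomy]\label{th:triangle}
 Let $T:=T_{1,2}T_{2,3}T_{3,1}$ and $x\in\H$. There are two mutually exclusive possibilities.
 \begin{enumerate}[(a)]
  \item There is no twisted cycle. Then $\|T^nx\|\to+\infty$.
  \item There is a twisted cycle. Then $T^nx$ converges weakly to some $x^3\in\Fix T$. With $x^2:=T_{3,1}x^3$ and $x^1:=T_{2,3}x^2$, the triple $(P_1x^1,P_2x^2,P_3x^3)$ is a twisted cycle.
 \end{enumerate}
\end{theorem}
\begin{proof}
 By Lemma~\ref{lem:good}(a) and Fact~\ref{fact:ne}(c), it suffices to prove the last assertion for an arbitrary $x^3\in\Fix T$. Reading indices modulo $3$, put $p_i:=P_ix^i$, $q_i:=P_iR_{i-1}x^{i-1}$ and $\delta_i:=q_i-p_i$. Then $x^{i-1}=x^i+q_{i+1}-p_i$, so $\sum_i\delta_i=0$. The vectors $r_i:=x^i-p_i$ and $s_i:=p_{i-1}-x^{i+1}$ are normal to $C_i$ at $p_i$ and $q_i$ respectively, and
  $$2r_i-s_i=r_1+r_2+r_3-\delta_{i+1}.$$
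 Therefore
  $$0\geq\sum_i\langle2r_i-s_i,\delta_i\rangle=-\sum_i\langle\delta_{i+1},\delta_i\rangle=\frac12\sum_i\|\delta_i\|^2.$$
 Hence $q_i=p_i$, and $r_i+s_i=2p_{i-1}-p_{i+1}-p_i$ is normal to $C_i$ at $p_i$. This is \eqref{eq:twisted}.
\end{proof}

Twisted cycles are in general not cycles, for either order of the sets. If $C_2=\{c_2\}$ and $C_3=\{c_3\}$, the twisted cycle passes through $P_1(2c_3-c_2)$, whereas the cycles pass through $P_1c_3$ or $P_1c_2$.

The average of the same three operators behaves quite differently.

\begin{example}[The averaged scheme on three segments]\label{ex:avg}
 Let $T:=\frac13(T_{1,2}+T_{2,3}+T_{3,1})$ and identify $\R^3$ with $\mathbb C\times\R$. Put $\sigma:=e^{2\pi\mathrm i/3}$ and $z:=\frac54-\frac{\sqrt3}{2}\mathrm i$. For $h\geq1$ let $X:=(0,h)$ and $C_k:=[p_k,q_k]$, where
  $$p_k:=(\sigma^k,0),\qquad q_k:=\left(z\sigma^k,\tfrac1{8h}\right).$$
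 Direct calculation gives
  $$\langle X-p_k,q_k-p_k\rangle=-\tfrac18,\qquad\langle2p_{k-1}-X-q_k,p_k-q_k\rangle=-\tfrac1{16}+\tfrac1{64h^2}<0.$$
 So $P_kX=p_k$ and $P_kR_{k-1}X=q_k$, whence $TX=(0,h+\frac1{8h})$. By \eqref{eq:repel}, every fixed point has norm at least $h$. \qede
\end{example}

We return to the operator \eqref{eq:cyclic}. For two sets, it has a fixed point exactly when $\|c_1-c_2\|$ attains its infimum on $C_1\times C_2$ \cite[Th.~3.1]{BT15}. For three or more sets, Baillon, Combettes and Cominetti \cite{BCC12} proved that no function has the cycles as its minimizers. Borwein and Tam \cite[Sec.~4]{BT15} asked whether, for three sets, even the existence of fixed points lacks a variational characterization. We interpret such a characterization as attainment of an infimum, as in the two set case, and show that there is none. Like the proof in \cite{BCC12}, ours ends with a closed loop of strict inequalities.

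\begin{theorem}[No variational test for fixed points]\label{th:novar}
 Let $\dim\H\geq2$ and $N\geq3$. There is no function $\Phi:\H^N\to\R$ such that, for all nonempty closed convex sets $C_1,\dots,C_N$,
  $$\Fix T_{[C_1,\dots,C_N]}\neq\emptyset\iff\Phi\text{ attains its infimum on }C_1\times\dots\times C_N.$$
\end{theorem}
\begin{proof}
 Suppose $\Phi$ exists. By Theorem~\ref{th:BT}, it attains its infimum exactly when there is a cycle. We work in a plane $\R^2\subseteq\H$ and write $D_s:=\R\times\{s\}$. For $t\in\{0,1\}^N$ the lines $D_{t_1},\dots,D_{t_N}$ have a cycle, so $\Phi$ has a minimum value $\varphi(t)$ on their product.

 Suppose $t_i\neq t_{i-1}$, and let $t'$ be obtained from $t$ by replacing $t_i$ with $t_{i-1}$. We claim that $\varphi(t')<\varphi(t)$. We treat $t_{i-1}=0$, the other case being its mirror image.

 Replace the $i$th line by the strip $\R\times[0,1]$. The points $(0,t'_j)$ form a cycle, so $\Phi$ attains its infimum on the new product. Let $c$ be any minimizer, with $c_i=(\xi_0,\eta_0)$, and suppose $\eta_0>0$. Then $c$ remains a minimizer when the strip is replaced by its closed convex subset
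  $$C:=\{(\xi,\eta):\eta_0e^{\xi_0-\xi}\leq\eta\leq1\}.$$
 The resulting family therefore has a cycle $c'$. Projections onto the lines preserve the first coordinate, so all points of $c'$ have the same first coordinate. The normal $c'_{i-1}-c'_i$ to $C$ at $c'_i$ is then a positive multiple of $(0,-1)$. This is impossible, since the second coordinate does not attain its infimum on $C$. Every minimizer thus has $c_i\in D_0$, which proves the claim.

 Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Applying the claim with $i=k+1$, and then with $i=k$ (which uses $N\geq3$), we obtain
  $$\varphi(e_k)>\varphi(e_k+e_{k+1})>\varphi(e_{k+1})\quad\text{for all }k\text{ modulo }N.$$
 Hence $\varphi(e_1)>\varphi(e_1)$, which is absurd.
\end{proof}

\section{Final Remarks}
Balance makes the linear drift of the individual Douglas--Rachford operators cancel. For most schemes a slower drift remains, with worst case order $\sqrt n$, which the infimal displacement cannot detect. Among sequential and parallel schemes, only chains, reversed triangles and stars are free of it. If consistency is in doubt, the order of the factors in the cyclic Douglas--Rachford method is therefore an essential part of the algorithm, and a parallel version should be built on a star.

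Two questions remain open.
\begin{enumerate}
 \item Which averages of products, and which products of averages, such as those of \cite{CM16}, have fixed points for all bounded sets? Can growth orders other than $1$, $\sqrt n$ and $n$ occur for them?
 \item Examples~\ref{ex:plane} and \ref{ex:avg} need only two and three dimensions. Is there a single finite dimension in which the lower bound of Theorem~\ref{th:main}(b)(i) holds for every scheme in case (b)?
\end{enumerate}

\footnotesize
\begin{thebibliography}{99}

\bibitem{BBR78}
J.B. Baillon, R.E. Bruck and S. Reich.
\newblock On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces.
\newblock Houston J. Math., 4(1):1--9 (1978).

\bibitem{BCC12}
J.B. Baillon, P.L. Combettes and R. Cominetti.
\newblock There is no variational characterization of the cycles in the method of periodic projections.
\newblock J. Funct. Anal., 262(1):400--408 (2012).

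\bibitem{BC11}
H.H. Bauschke and P.L. Combettes.
\newblock Convex analysis and monotone operator theory in Hilbert spaces.
\newblock Springer (2011).

\bibitem{BCL04}
H.H. Bauschke, P.L. Combettes and D.R. Luke.
\newblock Finding best approximation pairs relative to two closed convex sets in Hilbert spaces.
\newblock J. Approx. Theory, 127:178--192 (2004).

\bibitem{BM20}
H.H. Bauschke and W.M. Moursi.
\newblock On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings.
\newblock Found. Comput. Math., 20:1653--1666 (2020). Numbering as in arXiv:1809.01196.

\bibitem{BNP15}
H.H. Bauschke, D. Noll and H.M. Phan.
\newblock Linear and strong convergence of algorithms involving averaged nonexpansive operators.
\newblock J. Math. Anal. Appl., 421(1):1--20 (2015).

\bibitem{BT14}
J.M. Borwein and M.K. Tam.
\newblock A cyclic Douglas--Rachford iteration scheme.
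\newblock J. Optim. Theory Appl., 160:1--29 (2014).

\bibitem{BT15}
J.M. Borwein and M.K. Tam.
\newblock The cyclic Douglas--Rachford method for inconsistent feasibility problems.
\newblock J. Nonlinear Convex Anal., 16(4) (2015). Numbering as in arXiv:1310.2195.

\bibitem{CLT26}
R. Campoy, C. L\'opez-Pastor and D. Torregrosa-Bel\'en.
\newblock Graph splitting algorithms for inconsistent feasibility problems.
\newblock arXiv:2611.02825 (2026).

\bibitem{CM16}
Y. Censor and R. Mansour.
\newblock New Douglas--Rachford algorithmic structures and their convergence analyses.
\newblock SIAM J. Optim., 26(1):474--487 (2016).

\bibitem{DP01}
A.R. De Pierro.
\newblock From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures.
\newblock In Inherently parallel algorithms in feasibility and optimization and their applications, Stud. Comput. Math., 8:187--201 (2001).

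\bibitem{DJL25}
T.L. Dinh, G.S.M. Jansen and D.R. Luke.
\newblock Cyclic relaxed Douglas--Rachford splitting for inconsistent nonconvex feasibility.
\newblock arXiv:2502.12285 (2025).

\bibitem{DT14}
Y. Drori and M. Teboulle.
\newblock Performance of first-order methods for smooth convex minimization: a novel approach.
\newblock Math. Program., 145:451--482 (2014).

\bibitem{GPR67}
L.G. Gubin, B.T. Polyak and E.V. Raik.
\newblock The method of projections for finding the common point of convex sets.
\newblock USSR Comput. Math. Math. Phys., 7:1--24 (1967).

\bibitem{N97}
J.R. Norris.
\newblock Markov chains.
\newblock Cambridge University Press (1997).

\bibitem{THG17}
A.B. Taylor, J.M. Hendrickx and F. Glineur.
\newblock Exact worst-case performance of first-order methods for composite convex optimization.
\newblock SIAM J. Optim., 27(3):1283--1313 (2017).

\end{thebibliography}
\end{document}
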